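\documentclass[11pt, a4paper]{article}

\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Universality of Spectral Higher-Order Neural Networks\\ by Repeated Squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Higher-order neural networks draw their non-linearity from products of neurons. In the spectral version of Peri, Carletti, Fanelli and Febbe, these products are weighted by a frozen tensor, which training can only rescale through shared eigenvalues. Those authors proved that the model is nevertheless universal, by building a complete monomial basis through a ladder of growing triangular systems. We give a simpler proof. Two layers can square one function without losing the others, repeated squaring approximates an exponential, and sums of exponentials are dense. The argument also yields more: hidden width $n+m+3$ suffices for $n$ inputs and $m$ outputs, and each frozen tensor needs only one non-zero entry, in any position.
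\end{abstract}

\section{Introduction}

Neurons that multiply their inputs go back to the sigma-pi units and high-order networks of the 1980s~\cite{rumelhart, giles}. Their drawback is size: a layer of width $N$ that weights every product of two neurons has $O(N^3)$ parameters. Building on the spectral parametrization of~\cite{giambagli}, Peri, Carletti, Fanelli and Febbe~\cite{peri} introduced \textit{Spectral Higher-Order Neural Networks} (\textsc{shonn}s), in which only $O(N^2)$ parameters are trained.

The main theorem of~\cite{peri}, Theorem~4.1 there, states that \textsc{shonn}s still approximate every continuous map on a compact set. Its proof (Lemmas~4.1--4.3 there) follows a \textit{ladder} that stores all monomials up to a given degree, adding one per rung. At each rung, conditions on the spectral parameters are solved to make a growing matrix triangular and non-singular, and that matrix is then inverted. A later study of parity tasks~\cite{peri2} quotes the theorem, and we know of no other proof of it.

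Universality is also known for deep networks with a polynomial activation function~\cite{kidger, park}, and for Kolmogorov--Arnold networks with a single non-affine polynomial edge function~\cite{ismailov}. In those models each neuron can be programmed separately. The results therefore do not directly cover \textsc{shonn}s, where the eigenvalue that switches on a product sends it to all neurons of the next layer, with coefficients that cannot be chosen.

The aim of this paper is to prove the theorem without the ladder. We approximate by a family of functions for which squaring is the only non-linear operation needed, and in which no term depends on the earlier ones. No basis then has to be built or stored. Section~\ref{sec:results} describes the model and the idea, and Section~\ref{sec:discussion} compares the two proofs and credits the ingredients. The whole proof is in Section~\ref{sec:methods}. Two appendices record by-products that the proof does not use.

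\section{Results}\label{sec:results}

\subsection{Spectral Higher-Order Layers}

A \textit{layer} maps the neurons $\bm z\in\mathbb{R}^N$ to the neurons $\bm y\in\mathbb{R}^K$ according to
\begin{equation}\label{eq:layer}
y_k=\sum_i\bigl(\lambda_i^{\text{(in)}}-\lambda_k^{\text{(out)}}\bigr)\phi_{ki}\,z_i
+\sum_{i\le j}\bigl(\tilde\lambda_{ij}^{\text{(in)}}-\tilde\lambda_k^{\text{(out)}}\bigr)\tilde\phi_{kij}\,z_iz_j .
\end{equation}
Its \textit{width} is $K$. The eigenvalues $\lambda,\tilde\lambda$ and the matrix $\phi$ are tunable, whereas the tensor $\tilde\phi$ is frozen at initialization. A \textsc{shonn} is a finite composition of layers, each with its own parameters, applied to $(1,\bm x)$ with $\bm x\in\mathbb{R}^n$. There are no further biases and no activation functions. All layers but the last are called \textit{hidden}. We write $\mathcal H$ for the set of maps $\bm x\mapsto h(1,\bm x)\in\mathbb{R}^m$ obtained as the architecture and the tunable parameters vary.

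Some condition on the initialization is unavoidable, since $\mathcal H$ contains only affine maps if all frozen tensors vanish. In~\cite{peri} the condition appears inside the proof, where a prescribed entry of $\tilde\phi$ is taken to be non-zero at each rung. We need less. Call a layer \textit{active} if at least one of its entries $\tilde\phi_{kij}$ is non-zero, no matter which. Entries drawn from a continuous distribution make all layers active almost surely.

\subsection{Approximation by Repeated Squaring}

Our networks compute sums of the form
\begin{equation}\label{eq:idea}
\sum_{r=1}^R \bm c_r\Bigl(1+\frac{\bm a_r\cdot\bm x}{2^s}\Bigr)^{2^s},
\qquad \bm a_r\in\mathbb{R}^n,\quad \bm c_r\in\mathbb{R}^m .
\end{equation}
As $s\to\infty$ these tend to sums of exponentials, so they are dense. Each power is an affine function squared $s$ times. The network can thus produce the terms one after another, while remembering only $1$, $\bm x$ and the running sum. Every squaring leaks into this memory, but the leak is a multiple of the square just computed, so nothing is lost. The outcome is Theorem~\ref{th:main}: \textsc{shonn}s with active layers are universal at hidden width $n+m+3$.

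\section{Discussion}\label{sec:discussion}

The table compares the two proofs, with $d$ the degree of the approximating polynomial in~\cite{peri}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.37\textwidth}p{0.33\textwidth}}
\hline
 & Ladder~\cite{peri} & Repeated squaring\\
\hline
Non-linear step & multiply two stored monomials & square one function\\
Memory & all monomials built so far & $1$, $\bm x$ and a running sum\\
Work per step & solve for $\phi$ to make a growing matrix triangular, then invert it & copy, then subtract multiples of one neuron\\
Frozen tensor & a prescribed entry is non-zero & some entry is non-zero\\
Hidden width & grows to $\binom{n+d}{n}$ & $n+m+3$ at every accuracy\\
\hline
\end{tabular}
\end{center}

Each ingredient has a precedent. From~\cite{peri} we keep the appeal to Stone--Weierstrass, and the device of letting a layer produce a single product that is afterwards separated linearly. Carrying the input and a running sum through a narrow network is the register model of Kidger and Lyons~\cite{kidger}, which has forerunners in~\cite{lu, hanin}. For the square activation, however, Kidger and Lyons assemble products from squares and monomials from products, and~\eqref{eq:idea} avoids both steps. The density of exponential sums is classical~\cite{diaconis}. So is the evaluation of an exponential by scaling and squaring~\cite{moler}, and square gates are used to reach high powers in deep networks in~\cite{rolnick}. Our contribution is to combine these ideas into a proof for \textsc{shonn}s, with the weaker hypothesis and the fixed width that follow.

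Like the original, the theorem is an existence statement and says nothing about training. We do not claim that the width is minimal, and our networks can be deeper than the ladder.

\section{Methods}\label{sec:methods}

\subsection{Choice of the Eigenvalues}

In every layer we set $\lambda_i^{\text{(in)}}=1$ and $\lambda_k^{\text{(out)}}=\tilde\lambda_k^{\text{(out)}}=0$. If all $\tilde\lambda_{ij}^{\text{(in)}}$ are also zero, then~\eqref{eq:layer} reads $\bm y=\phi\bm z$. Any layer can therefore be tuned to be an arbitrary linear map. If instead we \textit{switch on} one pair $(i,j)$, by setting $\tilde\lambda_{ij}^{\text{(in)}}=1$ and leaving the others at zero, then
\begin{equation}\label{eq:onepair}
y_k=(\phi\bm z)_k+\tilde\phi_{kij}\,z_iz_j\qquad\text{for every } k .
\end{equation}

Call a function of $\bm x$ \textit{available} at a given stage of the network if each of its components is a linear combination of the neurons at that stage. A linear layer can write any available scalar functions on whichever of its output neurons we choose.

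\subsection{Expressiveness of a Spectral Triadic Network}

\begin{theorem}\label{th:main}
Let $X\subset\mathbb{R}^n$ be compact, $f\in C(X,\mathbb{R}^m)$ and $\varepsilon>0$. There is an integer $L$ with the following property. Every \textsc{shonn} with $L$ layers, $m$ outputs and hidden width $n+m+3$, whose even-numbered layers are active, can be tuned so that
\[
\sup_{\bm x\in X}\|h(1,\bm x)-f(\bm x)\|<\varepsilon .
\]
In particular, $\mathcal H$ is dense in $C(X,\mathbb{R}^m)$ for every initialization with active layers.
\end{theorem}

The density statement of~\cite{peri} is the case $m=n$, or $m=1$ for real-valued targets.

We first reduce the theorem to the sums~\eqref{eq:idea}. The \textit{Stone--Weierstrass} theorem says that a subalgebra of $C(X,\mathbb{R})$ which contains the constants and separates points is dense~\cite[Theorem~7.32]{rudin}. The span of the functions $e^{\bm a\cdot\bm x}$, $\bm a\in\mathbb{R}^n$, is such a subalgebra: it is closed under products and contains $1,e^{x_1},\dots,e^{x_n}$. Treating each component of $f$ in turn, we find a sum $\sum_{r=1}^R\bm c_re^{\bm a_r\cdot\bm x}$ at uniform distance less than $\varepsilon$ from $f$ on $X$. Since $(1+t/2^s)^{2^s}\to e^t$ uniformly on bounded intervals, we can fix $s\ge1$ such that
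\begin{equation}\label{eq:target}
\sup_{X}\Bigl\|f-\sum_{r=1}^R\bm c_r\,u_r^{2^s}\Bigr\|<\varepsilon,
\qquad\text{where } u_r=1+2^{-s}\bm a_r\cdot\bm x .
\end{equation}
It remains to compute this sum, for which one lemma suffices.

\begin{lemma}[The squaring step]\label{lem:square}
Suppose that the scalar functions $u,g_1,\dots,g_q$ are available. Append two layers of width at least $q+2$, the second of which is active. They can be tuned so that $u^2,g_1,\dots,g_q$ are available at their output.
\end{lemma}

\begin{proof}
Pick an entry $\tilde\phi_{kij}\neq0$ of the second layer. Make the first layer linear, and let it write $u$ on neurons $i$ and $j$, which may coincide, and $g_1,\dots,g_q$ on $q$ other neurons. In the second layer switch on $(i,j)$. Let its matrix $\phi$ send nothing to neuron $k$, and copy $g_1,\dots,g_q$ to $q$ other neurons $k_1,\dots,k_q$. By~\eqref{eq:onepair},
\[
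y_k=\tilde\phi_{kij}\,u^2,\qquad
y_{k_\ell}=g_\ell+\tilde\phi_{k_\ell ij}\,u^2\quad(1\le\ell\le q).
\]
The first equation makes $u^2$ available, and the others then make each $g_\ell$ available.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $L=2Rs+1$, which does not depend on the frozen tensors. Let $\bm S_0=0$ and $\bm S_r=\bm S_{r-1}+\bm c_ru_r^{2^s}$. At the input, $1,\bm x,\bm S_0$ are available.

Whenever $1,\bm x,\bm S_{r-1}$ are available, so is the affine function $u_r$. Apply Lemma~\ref{lem:square} $s$ times, starting from $u=u_r$ and keeping the $q=n+m+1$ components of $(1,\bm x,\bm S_{r-1})$. After these $2s$ layers, $u_r^{2^s},1,\bm x,\bm S_{r-1}$ are available, and hence so are $1,\bm x,\bm S_r$.

Thus $\bm S_R$ is available after $2Rs$ layers. The last layer, taken linear, outputs it, and~\eqref{eq:target} is the required bound.
\end{proof}

\appendix

\section{Exact Representation of Polynomials}

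On its way to density, \cite{peri} shows that polynomials are represented exactly. Repeated squaring gives this too, at fixed width. We only need the classical fact that powers of affine functions span the polynomials (compare~\cite[Theorem~1.1]{park}), whose proof we include.

\begin{theorem}
If $f$ is a polynomial map, then Theorem~\ref{th:main} holds with $h(1,\bm x)=f(\bm x)$ on all of $\mathbb{R}^n$.
\end{theorem}

\begin{proof}
Choose $s\ge1$ with $D=2^s\ge\deg f$, and let $\mathcal P_D$ be the space of polynomials of degree at most $D$. If a linear functional $T$ on $\mathcal P_D$ vanishes on every $(1+\bm a\cdot\bm x)^D$, then the multinomial theorem gives
\[
\sum_{|\alpha|\le D}\frac{D!}{\alpha!\,(D-|\alpha|)!}\,T(\bm x^\alpha)\,\bm a^\alpha=0
\qquad\text{for all }\bm a\in\mathbb{R}^n .
\]
All coefficients of this polynomial in $\bm a$ vanish, so $T=0$. These powers therefore span $\mathcal P_D$, and $f=\sum_{r=1}^R\bm c_ru_r^{2^s}$ with $u_r$ affine. The proof of Theorem~\ref{th:main} computes any such sum exactly.
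\end{proof}

\section{Prescribed Architectures}

The architecture may also be fixed in advance. Consider an infinite sequence of layers with given frozen tensors, fed with $(1,\bm x)$. Assume that all widths are at least $n+1$, and that all but finitely many are at least $n+m+3$. Let $\mathcal H'$ consist of the maps obtained by tuning a finite initial segment and appending a linear output layer.

\begin{theorem}
If infinitely many layers are active, then $\mathcal H'$ is dense in $C(X,\mathbb{R}^m)$ for every compact $X\subset\mathbb{R}^n$. Otherwise it is dense for no infinite compact $X$.
\end{theorem}

\begin{proof}
Suppose that infinitely many layers are active. Copy $(1,\bm x)$ linearly until all remaining widths are at least $n+m+3$. Beyond that point, choose $Rs$ disjoint pairs of consecutive layers, each ending in an active layer. Use them for the squarings in the proof of Theorem~\ref{th:main}. Make the intervening layers linear, and let them copy the at most $n+m+2$ scalar functions in use. The output layer then produces $\bm S_R$ as before.

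If only $A$ layers are active, every map in $\mathcal H'$ is a polynomial of degree at most $2^A$. Such maps form a finite-dimensional, hence closed, subspace of $C(X,\mathbb{R}^m)$. It is a proper subspace, because $C(X,\mathbb{R}^m)$ is infinite-dimensional when $X$ is infinite.
\end{proof}

The ladder of~\cite{peri} has widths $n+2,n+2,n+3,n+3,\dots$, and the condition imposed there makes every odd-numbered layer active. Repeated squaring therefore also proves density for the architectures and initializations used in that paper.

\end{document}
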